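# Below the 1/√n Floor: Near-Tight Bounds for Federated Learning with Many Workers under Sample-Wise Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Fang show that poisoning an $\alpha$ fraction of $m$ workers, each holding $n$ samples, forces attack loss $\Omega(\alpha/\sqrt n)$. Their lower bound lets the adversary coordinate the samples inside a dataset. We study *sample-wise* poisoning, where every poisoned worker draws IID samples from its own arbitrary distribution, fixed before the data are drawn. For IID normal workers, $\alpha\le 1/3$ and every class $\mathcal H$ of VC-dimension $d\ge1$, we prove a minimax lower bound of order

$$\min\left\{1,\ \sqrt{\frac d{mn}}+\sqrt{\frac\alpha n}\Big(\frac dm\Big)^{1/4}+\frac{\alpha}{\sqrt{n\ln(e+\alpha^2m)}}+\frac\alpha n\right\}.$$

When $m\ge(n/\alpha)^7$, we prove an upper bound of the same form, with $d$ replaced by $\min\{\ln|\mathcal H|,\ d\ln(n/\alpha)\}$. The floor as $m\to\infty$ is therefore $\Theta(\alpha/n)$. The upper bound is information-theoretic: the server sees the datasets and its computation is unrestricted.

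## 1 Introduction

Yu and Fang (2026) argue that data poisoning is weaker than model poisoning and should admit better defenses. Their mechanism trains a discriminator that maximizes the variance between workers. In the IID setting it has attack loss $\tilde O(\sqrt{1/n}+\sqrt{d/(mn)})$. They also prove an $\Omega(\alpha/\sqrt n)$ lower bound, so the dependence on $n$ appears to be settled.

However, that lower bound gives the adversary control of the joint law of a worker's $n$ samples. The two attacks in their experiments, label flipping and backdoor insertion, need no such control. When they are applied to every sample, or to each sample independently with some probability, the poisoned dataset is still IID from some distribution.

We ask how far the attack loss can be reduced against all attacks of this kind. Throughout, normal workers are IID, $\alpha\le1/3$, and the poisoned distributions are fixed before the data are drawn. Our answer has three parts.

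**(a) We prove a four-term lower bound for every hypothesis class.** Besides the usual sampling error, the adversary can force loss of order $\alpha/n$, of order $\alpha/\sqrt{n\ln(e+\alpha^2m)}$, and of order $\sqrt{\alpha/n}\,(d/m)^{1/4}$, subject to the trivial cap of one. It needs to change only labels. The fourth root arises because the adversary can cancel the signal in the pooled data, which leaves the server to search a $d$-dimensional class for excess variance.

**(b) We nearly match the lower bound when $n$ is small and $m$ is large.** For $m\ge(n/\alpha)^7$, our bounds agree up to replacing $d$ by $d\ln(n/\alpha)$. They agree up to constants when $\ln|\mathcal H|=O(d)$, for example for all classifiers on $d$ points. As $m\to\infty$, the loss falls to $\Theta(\alpha/n)$ for every class. This is a factor $\sqrt n$ below what any mechanism can guarantee against coordinated datasets.

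**(c) We show that the exponential cost does not multiply the dimension.** Consider beating $\alpha/\sqrt n$ by a large factor $r\le\sqrt n$. Estimating the error of one hypothesis this accurately already takes exponentially many workers in $r^2$. A union bound over the class would multiply that number by $d$. We show that the costs add instead. In the regime of (b), and up to the same logarithm, the required number of workers is
$$\big(d\,r^4+e^{\Theta(r^2)}\big)/\alpha^2 .$$

The main technical step is a reduction of an arbitrary VC class to a list of candidates whose size is bounded independently of $d$. It rests on a fact specific to sample-wise attacks: two disjoint parts of one worker's dataset cannot be negatively correlated under a common statistic.

## 2 Problem formulation and goals

**Participants.** There are one server and $m$ workers. Worker $i$ holds a dataset $\mathcal W_i\in\mathcal Z^n$, where $\mathcal Z=\mathcal X\times\{-1,1\}$.

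**Learning model.** The class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ has finite VC-dimension $d\ge1$ and satisfies the usual measurability conditions. We write $Sf$ for the expectation of $f$ under a distribution $S$, and put $f_h(x,y)=yh(x)$. The error of $h$ is $\epsilon_S(h)=(1-Sf_h)/2$.

**Attack model.** Fix $0<\alpha\le1/3$. An *instance* consists of a ground truth $D$, a set $S_p$ of at most $\alpha m$ poisoned workers, and distributions $D_1,\dots,D_m$ with $D_i=D$ for $i\notin S_p$. The datasets $\mathcal W_i\sim D_i^{\otimes n}$ are independent. The poisoned distributions may all be different, and they may depend on $D$, $\mathcal H$ and the mechanism.

**Mechanism.** As in the minimax problem of Yu and Fang, the server observes all datasets. It knows $\alpha$, may randomize, and may output any classifier.

### 2.1 Attack loss

The attack loss is $R_D(h)=\epsilon_D(h)-\inf_{h'\in\mathcal H}\epsilon_D(h')$. The *minimax attack loss* $R^*$ is the infimum of the numbers $\varepsilon$ such that some mechanism has attack loss at most $\varepsilon$ with probability at least $9/10$ on every instance. Define

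$$\Psi(x)=\min\left\{1,\ \sqrt{\frac x{mn}}+\sqrt{\frac\alpha n}\Big(\frac xm\Big)^{1/4}+\frac{\alpha}{\sqrt{n\ln(e+\alpha^2m)}}+\frac\alpha n\right\},$$

$$\ell=\min\{\ln|\mathcal H|,\ d\ln(n/\alpha)\}.$$

The symbols $\lesssim$ and $\asymp$ hide universal constants. Note that $d\lesssim\ell$.

## 3 Lower bound of minimax attack loss

**Theorem 3.1** (Lower bound). *There is a universal $c>0$ such that, under sample-wise poisoning, $R^*\ge c\,\Psi(d)$ for all $m,n\ge1$, all $0<\alpha\le1/3$ and every class of VC-dimension $d\ge1$. This holds even if every poisoned distribution has the same marginal on $\mathcal X$ as $D$.*

The proof is in Appendix A.1 and uses two constructions. In the first, the poisoned workers share one distribution whose label bias cancels that of the normal workers. In the second, they have random label biases, chosen so that two opposite ground truths give the same first $t$ moments of the bias. A dataset reveals only $n$ moments, and $m$ datasets resolve only about $\ln(\alpha^2m)$ of them.

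## 4 Algorithm

**Algorithm overview.** We describe the main case, in which $n\ge n_0$ and $\ell\le c_0m$ for a large constant $n_0$ and a small constant $c_0$. Appendix A.2 handles the other cases by simpler rules. Put

$$m'=\lfloor m/100\rfloor,\qquad \beta=1.05\,\alpha,\qquad s=\lceil(n/\alpha)^4\rceil,\qquad \rho=C_1\sqrt{\ell/(mn)},$$

where $C_1$ is a large constant. Let $N$ be the largest odd integer with $6N\le n$.

---

**Algorithm 1:** Learning under sample-wise poisoning

1. Order the workers uniformly at random. Let $G_0,G_1,G_2$ be the first three groups of $m'$ workers, and let $G_3$ be the rest.
2. Use $G_0$ to build a finite class $\mathcal H_0\subseteq\mathcal H$. Let $\nu$ be the empirical distribution of all samples in $G_1$.
3. Use $G_2$ to select a list $\mathcal L\subseteq\mathcal H_0$ with $|\mathcal L|\le2^s$.
4. Use $G_3$ to estimate the error of each member of $\mathcal L$. Return the member with the smallest estimate.

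---

**Preparation phase.** If $\ell=\ln|\mathcal H|$, take $\mathcal H_0=\mathcal H$. Otherwise, pool the samples of the first $j=\min\{m',\lceil dn/\alpha^2\rceil\}$ workers and keep one hypothesis for each labeling of these points that $\mathcal H$ realizes. From now on, identify a sample $z$ with $(f_h(z))_{h\in\mathcal H_0}$, so that $\mathcal Z$ is finite.

**Definition 4.1** (Admissible distributions and scenarios). A distribution $D$ is *admissible* if there is a distribution $\hat D\le2\nu$ such that

$$|(D-\hat D)f_h|\le\rho\quad\text{and}\quad|(D-\hat D)(f_hf_{h'})|\le\rho\qquad\text{for all }h,h'\in\mathcal H_0 .$$

A *scenario* consists of an admissible $D$ and a finitely supported law of distributions $(S_1,\dots,S_{m'})$ such that $\mathbb P[S_t\ne D\mid S_1,\dots,S_{t-1}]\le\beta$ for all $t$. Given these distributions, the datasets $W_t\sim S_t^{\otimes n}$ are independent.

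**List selection phase.** A *list rule* maps $(W_1,\dots,W_{m'})$ to a nonempty list of at most $2^s$ members of $\mathcal H_0$. Its cost is

$$\operatorname{cost}(\mathcal L,D)=\min\Big\{1,\ \sqrt N\Big(\max_{h\in\mathcal H_0}Df_h-\max_{h\in\mathcal L}Df_h\Big)\Big\}.$$

The server applies to $G_2$ a randomized list rule that minimizes the worst-case expected cost over scenarios.

To analyze this rule, we may assume a known prior on scenarios. Some worker then carries only $O(\ell/m)$ new information about the best hypothesis. On that worker's data, the best hypothesis must have nearly the same mean and variance as an independent draw from the posterior. After guessing $s$ of its values, we can filter workers so that the independent draw has almost no variance between workers. The best hypothesis then has little variance too, so the poisoned workers cannot conceal its advantage.

**Validation phase.** Let $k=\lfloor n/2\rfloor$ and $\lambda_0=\min\{1,\sqrt{\ln m/(56k)}\}$. Fix $h\in\mathcal L$, and let $e_1,\dots,e_n\in\{0,1\}$ indicate its mistakes on one dataset. For $p\in[0,1]$ and $\lambda\in[0,\lambda_0]$, compute

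$$F(p,\lambda)=\prod_{l=1}^k\Big[1+\mathrm i\lambda(e_{2l-1}-p)-\lambda^2(e_{2l-1}-p)(e_{2l}-p)\Big].$$

Let $\bar F$ be the average of $F$ over $G_3$. Call $p$ *feasible* if

$$|\bar F(p,\lambda)-(1-\beta)|\le\beta+\alpha/100\qquad\text{for all }\lambda\in[0,\lambda_0].$$

The estimate $\hat\epsilon(h)$ is the smallest feasible $p$, or $1$ if there is none. The statistic $F$ can be large, but its expectation has modulus at most one under every IID law. This limits the influence of a poisoned worker.

## 5 Analysis

**Theorem 5.1** (Main result). *There is a universal $C$ such that the following holds under sample-wise poisoning. If $0<\alpha\le1/3$ and $m\ge(n/\alpha)^7$, then every class of VC-dimension $d\ge1$ satisfies*
$$R^*\le C\,\Psi(\ell),\qquad \ell=\min\{\ln|\mathcal H|,\ d\ln(n/\alpha)\}.$$
*The mechanism outputs a member of $\mathcal H$.*

Appendix A.2 derives the theorem from one lemma for each phase. Comparing the terms of $\Psi$ gives the following consequences.

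**Corollary 5.2.** *Under sample-wise poisoning with $0<\alpha\le1/3$:*

- *For fixed $\mathcal H$, $n$ and $\alpha$, we have $R^*\asymp\alpha/n$ for all sufficiently large $m$.*
- *If $1\le r\le\sqrt n$ and $m\ge(\ell r^4+e^{r^2})/\alpha^2+(n/\alpha)^7$, then $R^*\lesssim\alpha/(r\sqrt n)$.*
- *If $r\ge1$ and $R^*<c\alpha/(r\sqrt n)$, with $c$ from Theorem 3.1, then $\alpha^2m>\max\{dr^4,\ e^{r^2}-e\}$.*

## 6 Related work

**Untrusted batches:** Qiao and Valiant (2018) established the $\alpha/\sqrt n$ floor for discrete distributions with arbitrarily corrupted batches. For VC classes, Jain and Orlitsky (2020) obtain excess error $O(\alpha\sqrt{\ln(1/\alpha)/n})$ from $\tilde O(d/\alpha^2)$ batches. Yu and Fang (2026) give a federated mechanism and also treat Dirichlet heterogeneity. These results concern a stronger adversary than ours, and their lower bounds remain valid for it. Our use of the variance between workers follows the idea of Yu and Fang's discriminator.

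**Mixtures in one dimension:** Tian et al. (2017) and Vinayak et al. (2019) estimate the mixing measure of a binomial mixture at Wasserstein rates $1/n$ and $1/\sqrt{n\ln m}$. Cai and Jin (2010) and Kotekal and Gao (2025) estimate a Gaussian location when some observations have shifted means, and find logarithmic gains through characteristic functions. Our last two terms are the counterparts of these rates, and our validation phase adapts the characteristic-function method. The moment-matching lower bound technique goes back at least to Lepski et al. (1999).

**Mixtures in high dimension:** Doss et al. (2023) identify a fourth-root term for Gaussian mixtures with a fixed number of components. Diakonikolas et al. (2025) use dimension reduction to separate the dimension from the exponential cost for Gaussian mean-shift contamination, and their algorithm is efficient. Both works use Euclidean geometry and a known noise law. Our reduction applies to an arbitrary VC class and an unknown distribution, with a different poisoned distribution for each worker.

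**Information-theoretic tools:** Comparing the optimum with a posterior sample through mutual information is due to Russo and Van Roy (2016). Bubeck et al. (2015) combined it with minimax duality. Lemma 4 is the known conditioning argument of Montanari (2008) and Barak et al. (2011). What we add is the filtered comparison of two moments in Lemmas 5 and 6, which makes these tools work under poisoning.

## 7 Conclusion

For IID normal workers and $\alpha\le1/3$, sample-wise poisoning has an attack loss floor of $\Theta(\alpha/n)$. For $m\ge(n/\alpha)^7$, we determine the rate of approach to this floor up to replacing $d$ by $d\ln(n/\alpha)$. We leave open the removal of that logarithm and of the condition on $m$, an efficient federated implementation, and the non-IID setting.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $a=\alpha/20$. We consider experiments in which each worker is poisoned independently with probability at most $a$. By Markov's inequality, more than $\alpha m$ workers are poisoned with probability at most $1/20$. A mechanism that fails with probability at least $1/4$ in such an experiment therefore fails with probability at least $1/5$ on some valid instance. It suffices to treat the terms of $\Psi(d)$ separately.

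Fix shattered points $x_1,\dots,x_d$. For $\theta\in[-1,1]^d$, let $D_\theta$ be uniform on these points with $\mathbb E[y\mid x_j]=\theta_j$. For $v\in\{-1,1\}^d$, the attack loss of $h$ under $D_{\varepsilon v}$ is $\varepsilon$ times the fraction of indices with $h(x_j)\ne v_j$.

Suppose a worker draws a scalar $\xi\sim\Lambda$ and then takes $n$ samples $(X_l,Y_l)$ from $D_{\xi v}$. Write $v(x_j)=v_j$, and let $\Lambda_q$ be the $q$-th moment of $\Lambda$. The density of the dataset relative to the null law $D_0^{\otimes n}$ is

$$P_\Lambda=\sum_{J\subseteq[n]}\Lambda_{|J|}\prod_{l\in J}Y_l\,v(X_l).$$

These products are orthonormal under the null law, so

$$\|P_\Lambda-P_{\Lambda'}\|_2^2=\sum_{q=1}^n\binom nq(\Lambda_q-\Lambda'_q)^2. \tag{1}$$

**The terms involving $d$.** Let $v$ be uniform and let the ground truth be $D_{\varepsilon v}$. Suppose that $I(v;\text{data})\le d/50$. The coordinates of $v$ are independent, so $\sum_jI(v_j;\text{data})\le d/50$.

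By Pinsker's inequality, any guess of $v_j$ is wrong with probability at least $1/2-\sqrt{I(v_j;\text{data})/2}$. The expected fraction of wrong coordinates is thus at least $2/5$. Hence the loss is at least $\varepsilon/5$ with probability at least $1/4$. To bound the information, we use that it is at most the average KL divergence from the null law.

Without poisoning, this divergence is at most $mn\varepsilon^2$. Taking $\varepsilon=\frac18\min\{1,\sqrt{d/(mn)}\}$ gives the first term.

If $d\ge\alpha^2m$, the first term dominates the second. Otherwise, put

$$\varepsilon=\frac a{\sqrt n}\Big(\frac d{\alpha^2m}\Big)^{1/4},\qquad b=\frac{(1-a)\varepsilon}a,\qquad\Lambda=(1-a)\delta_\varepsilon+a\delta_{-b}.$$

Then $nb^2\le\sqrt{d/(\alpha^2m)}\le1$, $\Lambda_1=0$, and $|\Lambda_q|\le2ab^q$ for $q\ge 1$. By (1), the $\chi^2$-divergence of one dataset from the null law is at most

$$4a^2\sum_{q\ge2}\frac{(nb^2)^q}{q!}\le4a^2(nb^2)^2\le\frac d{100m}.$$

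The total KL divergence is at most $d/100$, which gives the second term.

**The terms without $d$.** Fix $v=(1,\dots,1)$ and put

$$t=\min\{n,\lceil\ln(e+\alpha^2m)\rceil\},\qquad b=\tfrac14\sqrt{t/n},\qquad\varepsilon=\frac{ab}{2t}=\frac a{8\sqrt{nt}}.$$

Bernstein's inequality states that a polynomial $p$ of degree at most $t$ satisfies $|p'(x)|\le t\sup_{[-b,b]}|p|/\sqrt{b^2-x^2}$ for $|x|<b$. On these polynomials, the functional
$$p\mapsto(1-a)\big(p(\varepsilon)-p(-\varepsilon)\big)$$
therefore has norm at most $4\varepsilon t/b=2a$.

By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure on $[-b,b]$ of total variation norm at most $2a$. Its total mass is zero, so it equals $a(Q^--Q^+)$ for two probability measures $Q^\pm$ on $[-b,b]$.

The measures $\Lambda^\pm=(1-a)\delta_{\pm\varepsilon}+aQ^\pm$ then have the same first $t$ moments. Their higher moments differ by at most $4ab^q$. Let $P_\pm$ be the corresponding dataset densities. If $t=n$, they coincide. Otherwise, (1) gives

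$$\|P_+-P_-\|_2^2\le16a^2\sum_{q>t}\Big(\frac{enb^2}q\Big)^q\le16a^2e^{-t}\le\frac1{25m}.$$

By the AM–GM inequality, $P_++P_-\ge2(1-a)(1-\varepsilon^2)^{n/2}\ge1$. Hence $\|\sqrt{P_+}-\sqrt{P_-}\|_2^2\le1/(25m)$. Squared Hellinger distance is subadditive over workers, so the two experiments are within total variation distance $1/5$.

The attack losses of any output under $D_{\varepsilon v}$ and $D_{-\varepsilon v}$ sum to $\varepsilon$. In one of the experiments, the loss is therefore at least $\varepsilon/2$ with probability at least $2/5$. By the choice of $t$, this gives the last two terms. $\square$

### A.2 Proof of Theorem 5.1

The following three lemmas assume $n\ge n_0$ and $m\ge(n/\alpha)^7$. In particular, $m$ is large.

**Lemma 1** (Preparation). *We have $\ln|\mathcal H_0|\lesssim\ell$. With probability at least $0.96$, the ground truth $D$ is admissible and*
$$\min_{h\in\mathcal H_0}R_D(h)\lesssim\sqrt{d/(mn)}+\alpha/n .$$

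**Lemma 2** (List selection). *Some randomized list rule has expected cost $O(\Delta)$ in every scenario, where*
$$\Delta=\sqrt{\ell/m}+\sqrt\alpha\,(\ell/m)^{1/4}+\alpha/\sqrt n .$$

**Lemma 3** (Validation). *Given the ordering and the data outside $G_3$, with probability at least $0.99$ every $h\in\mathcal L$ satisfies*
$$|\hat\epsilon(h)-\epsilon_D(h)|\lesssim\frac\alpha{\sqrt{n\ln m}}+\frac\alpha n .$$

We also use the VC uniform convergence theorem (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). It states that, with probability at least $0.99$, the empirical errors of all $h\in\mathcal H$ on $M$ IID samples are within $O(\sqrt{d/M})$ of their true errors.

**Main case: $n\ge n_0$ and $\ell\le c_0m$.** Condition on the identities and data of $G_0$ and $G_1$, and suppose the event of Lemma 1 holds. Each successive member of $G_2$ is uniform among at least $0.97m$ remaining workers. It is poisoned with conditional probability at most $\alpha/0.97\le\beta$, so the data of $G_2$ follow a scenario.

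By Lemma 2 and Markov's inequality, the cost is $O(\Delta)$ with probability at least $0.99$. For large $n_0$ and small $c_0$, this bound is less than one. The list then contains a hypothesis whose error is within $O(\Delta/\sqrt n)$ of the best in $\mathcal H_0$.

We add the errors from Lemmas 1 and 3 and use $\ln m\ge\ln(e+\alpha^2m)$. The attack loss is $O(\Psi(\ell))$ with probability at least $0.94$.

**The case $n\ge n_0$ and $\ell>c_0m$.** Return the member of $\mathcal H_0$ with the smallest median local error over $G_3$. Let $M=|G_3|$. At most $0.35M$ of these workers are poisoned.

If the median for $h$ differs from $\epsilon_D(h)$ by more than $x$, then so do the local errors of at least $0.15M$ normal workers. By Hoeffding's inequality, this has probability at most $2^M(2e^{-2nx^2})^{0.15M}$. Take $x$ to be a sufficiently large multiple of $\sqrt{\ell/(mn)}$. A union bound over $\mathcal H_0$ and Lemma 1 give the result.

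**The case $n<n_0$.** Minimize the error on the pooled data. This error differs from the empirical error on the normal samples by at most $\alpha$. Uniform convergence gives attack loss $O(\alpha+\sqrt{d/(mn)})$, and $\alpha\le n_0\alpha/n$. $\square$

### A.3 Proof of Lemma 1

By Hoeffding's inequality for sampling without replacement, a random set of $q$ workers has a poisoned majority with probability at most $e^{-q/18}$. This is at most $0.01$ for both $q=j$ and $q=m'$.

If $\mathcal H_0=\mathcal H$, the claims about $\mathcal H_0$ are immediate. Otherwise, Sauer's lemma and $jn/d\le2n^2/\alpha^2$ give $\ln|\mathcal H_0|\lesssim d\ln(n/\alpha)$. Every $h\in\mathcal H$ agrees with its representative on the normal samples of the first $j$ workers. With probability at least $0.98$, uniform convergence shows that their errors differ by
$$O\big(\sqrt{d/(jn)}\big)=O\big(\sqrt{d/(mn)}+\alpha/n\big).$$

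Let $\hat D$ be the empirical distribution of the normal samples in $G_1$. If at least half of $G_1$ is normal, then $\hat D\le2\nu$. Given the ordering, these samples are IID from $D$ and independent of $\mathcal H_0$. Hoeffding's inequality and a union bound over $|\mathcal H_0|+|\mathcal H_0|^2$ functions give admissibility, with a further failure probability of at most $0.01$ when $C_1$ is large. $\square$

### A.4 Proof of Lemma 2

We first prove three auxiliary lemmas. For a kernel $K$ on $\mathcal Z$ and independent $z,z'\sim S$, write

$$v(S)=\mathbb E\,K(z,z'),\qquad\|K\|_S=\big(\mathbb E\,K(z,z')^2\big)^{1/2}.$$

**Lemma 4** (Conditioning). *Let $g:\mathcal Z\to\{-1,1\}$ be random. For $J\subseteq\mathcal Z$, let $K_J(z,z')=\operatorname{Cov}(g(z),g(z')\mid g|_J)$. There is a set $J$ with $|J|\le s$ and $\mathbb E\|K_J\|_\nu^2\le1/s$.*

*Proof.* The potential $\mathbb E\sum_z\nu(z)\operatorname{Var}(g(z)\mid g|_J)$ lies in $[0,1]$. Since $g(z')$ has conditional variance at most one, linear prediction shows that adding $z'$ to $J$ lowers the potential by at least $\mathbb E\sum_z\nu(z)K_J(z,z')^2$.

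If $\mathbb E\|K_J\|_\nu^2>1/s$, some $z'$ therefore lowers it by more than $1/s$. Starting from $J=\emptyset$, this can happen at most $s$ times. $\square$

The next lemma tests whether $v(S)$ is small. Its second part makes no assumption about $S$.

**Lemma 5** (Filter). *Let $K(z,z')=\langle\psi(z),\psi(z')\rangle$ with $\|\psi(z)\|\le1$, and let $T\ge1$. For IID samples $a_1,\dots,a_N,b_1,\dots,b_N$ from $S$, put*
$$U=\sum_{i,l}K(a_i,b_l),\qquad U_2=\sum_{i,l}K(a_i,b_l)^2.$$
*Accept if $U\le T$ and $U_2\le T^2$, and let $p(S)$ be the acceptance probability.*

1. *If $N\|K\|_S+N^2v(S)\le T/4$, then $p(S)\ge7/8$.*
2. *For every $S$, we have $p(S)^2v(S)\lesssim T/N^2$.*

*Proof.* Write $A=N\|K\|_S$ and $V=N^2v(S)$, so that $\mathbb EU=V$ and $\mathbb EU_2=A^2$. For a symmetric kernel $q$, counting pairs of terms that share an index gives

$$\operatorname{Var}\sum_{i,l}q(a_i,b_l)\le N^2\|q\|_S^2+2N^3\,\mathbb E_{z\sim S}\big(Sq(z,\cdot)\big)^2. \tag{2}$$

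Let $\mu=S\psi$, so that $\|\mu\|^2=v(S)$. The matrix $S(\psi\psi^\top)$ has Frobenius norm $\|K\|_S$. Hence $\mathbb E\langle\psi(z),\mu\rangle^2\le\|K\|_S\,v(S)$, and (2) yields

$$\operatorname{Var}U\le A^2+2AV. \tag{3}$$

Thus $\mathbb EU^2\le(A+V)^2$. Markov's inequality for $U^2$ and $U_2$ proves part 1.

For part 2, assume $p=p(S)>0$. Put $L=\ln(4e/p)$ and $\Gamma=2T^2L$. Call $z$ *heavy* if $N\,S\big(K(z,\cdot)^2\big)>\Gamma$. Since $e^{-x}\le1-x/2$ on $[0,1]$, every heavy $z$ satisfies

$$\mathbb P\Big[\sum_lK(z,b_l)^2\le T^2\Big]\le e\Big(\mathbb E\,e^{-K(z,b_1)^2/T^2}\Big)^N\le e^{1-L}=p/4 .$$

Apply this to the first heavy point of either block. With probability at least $p/2$, the test accepts and no sample is heavy.

Let $\eta$ be the mass of the heavy points. Then $(1-\eta)^{2N}\ge p/2$, so $N\eta\le L/2$. If $\eta>1/2$, then $V\le N^2\le L^2\lesssim p^{-2}$, and we are done.

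Otherwise, let $S'$ be $S$ conditioned on the non-heavy points, with corresponding quantities $A'$ and $V'$. We have $p(S')\ge p/2$, and $N\,S'(K(z,\cdot)^2)\le2\Gamma$ on the support of $S'$. Applying (2) to $q=K^2$ under $S'$ gives $\operatorname{Var}U_2\le5\Gamma A'^2$.

If $A'^2\ge2T^2$, Chebyshev's inequality gives $p/2\le20\Gamma/A'^2$. So in every case $A'\lesssim T/p$. If $V'\ge\max\{2T,A'\}$, then (3) and Chebyshev's inequality give $p/2\le12A'/V'$. So in every case $V'\lesssim T/p^2$.

Finally, $\|S\psi\|\le\|S'\psi\|+\eta$. Therefore $V\le2V'+2N^2\eta^2\lesssim T/p^2$. $\square$

**Lemma 6** (Information controls the advantage). *Let $(g,D,S,W)$ be random, with $g\in\{f_h:h\in\mathcal H_0\}$ and $D$ always admissible. Put $\bar g=\mathbb Eg$, and assume that*

- *$W\sim S^{\otimes n}$ given $(g,D,S)$;*
- *$\mathbb P[S\ne D\mid g,D]\le\beta$;*
- *$Dg\ge D\bar g$ almost surely.*

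*Let $K$ be the covariance kernel of $g$, and let $\kappa=\|K\|_\nu$ and $I=I(g;W)$. Then*

$$\mathbb E\min\{1,\sqrt N(Dg-D\bar g)\}\lesssim\sqrt I+\sqrt\beta\,I^{1/4}+\sqrt N(\sqrt\kappa+\rho)+\frac\beta{\sqrt N}.$$

*Proof.* Let $u=g-\bar g$. Let $u',u''$ be copies of $u$ that are independent of each other and of everything else. For every fixed distribution $P$,

$$v(P)=\mathbb E(Pu')^2,\qquad\|K\|_P^2=\mathbb E\big(P(u'u'')\big)^2. \tag{4}$$

**Step 1: the filter.** Fix an admissible $D$ and its witness $\hat D$. Since $\hat D\le2\nu$, we have $v(\hat D)\le\|K\|_{\hat D}\le2\kappa$. Admissibility also gives $|(D-\hat D)u'|\le2\rho$ and $|(D-\hat D)(u'u'')|\le4\rho$. By (4),

$$v(D)\le4\kappa+8\rho^2,\qquad\|K\|_D\le2\kappa+4\rho. \tag{5}$$

Set
$$T=1+4N(2\kappa+4\rho)+4N^2(4\kappa+8\rho^2)\lesssim1+N^2(\kappa+\rho^2).$$
The kernel $K$ is positive semidefinite with diagonal at most one, so Lemma 5 applies to it.

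Take six disjoint blocks of $N$ samples from $W$. Run the test of Lemma 5 on blocks 1 and 2, and again on blocks 3 and 4. Let $w$ indicate that both runs accept, and put $\pi(S)=\mathbb E[w\mid S]=p(S)^2$. Then

$$\pi(D)\ge3/4,\qquad\pi(S)v(S)\lesssim N^{-2}+\kappa+\rho^2\quad\text{for every }S. \tag{6}$$

**Step 2: two bounded statistics.** Turn each sample $z$ in blocks 5 and 6 into an independent random sign with mean $u(z)/2$. Let $Y_1,Y_2$ be the majority signs of these two blocks.

Given $(g,D,S)$, the variables $w,Y_1,Y_2$ are independent, and each $Y_i$ has mean $\varphi(Su)$ for a fixed odd function $\varphi$ on $[-2,2]$. Differentiating the binomial tail gives

$$\varphi'(x)=\frac N{2^N}\binom{N-1}{(N-1)/2}\Big(1-\frac{x^2}4\Big)^{(N-1)/2}.$$

The leading coefficient is of order $\sqrt N$. Thus $\varphi$ is increasing and $|\varphi(x)|\asymp\min\{1,\sqrt N|x|\}$. Define

$$M_1=\mathbb E[wY_1]=\mathbb E[\pi(S)\varphi(Su)],\qquad M_2=\mathbb E[wY_1Y_2]=\mathbb E[\pi(S)\varphi(Su)^2].$$

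The square in $M_2$ appears because poisoned samples are also IID.

Since $\varphi(Du)\ge0$ and $\beta\le1/2$, the event $S=D$ contributes at least $\frac38\mathbb E\varphi(Du)$ to $M_1$. By Cauchy–Schwarz, the event $S\ne D$ contributes at least $-\sqrt{\beta M_2}$. Hence

$$\tfrac38\,\mathbb E\varphi(Du)\le M_1+\sqrt{\beta M_2}. \tag{7}$$

**Step 3: comparison with an independent hypothesis.** Define $M_1',M_2'$ in the same way, with $u'$ in place of $u$. The statistics $wY_1$ and $wY_1Y_2$ lie in $[-1,1]$ and are computed from $(g,W)$ and independent coins. Pinsker's inequality therefore gives $|M_i-M_i'|\le\sqrt{2I}$ for $i=1,2$.

We now average over $u'$ using (4). We apply (5) on the event $S=D$, and (6) on its complement, which has probability at most $\beta$. This gives

$$|M_1'|\lesssim\sqrt N\,\mathbb E\sqrt{\pi(S)v(S)}\lesssim\sqrt N(\sqrt\kappa+\rho)+\beta/\sqrt N,$$

$$M_2'\lesssim N\,\mathbb E[\pi(S)v(S)]\lesssim N(\kappa+\rho^2)+\beta/N .$$

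Substituting into (7) proves the lemma. $\square$

*Proof of Lemma 2.* There are finitely many deterministic list rules, and the cost is bounded. By the minimax theorem, it suffices to find a rule with average cost $O(\Delta)$ for each finitely supported prior on scenarios.

Fix such a prior. Let $h^*$ maximize $Df_h$ over $\mathcal H_0$, with fixed tie-breaking, and put $g=f_{h^*}$. By the chain rule,
$$\sum_{t=1}^{m'}I(g;W_t\mid W_{<t})\le\ln|\mathcal H_0| .$$
So we can fix $t$ with $I(g;W_t\mid W_{<t})\lesssim\ell/m$.

The rule observes $W_{<t}$ and applies Lemma 4 to the posterior of $g$, obtaining a set $J$. For each possible value of $g|_J$, it draws one hypothesis from the posterior of $h^*$ conditioned on that value. It outputs these hypotheses, of which there are at most $2^s$.

Let $\mathcal C=(W_{<t},g|_J)$ and $\bar g=\mathbb E[g\mid\mathcal C]$. Let $h'$ be the hypothesis drawn for the true value of $g|_J$. Given $\mathcal C$, it is independent of $(g,D)$, and $f_{h'}$ has mean $\bar g$. By Jensen's inequality,

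$$\mathbb E\operatorname{cost}(\mathcal L,D)\le\mathbb E\min\{1,\sqrt N(Dg-Df_{h'})\}\le\mathbb E\min\{1,\sqrt N(Dg-D\bar g)\}.$$

Given $\mathcal C$, the tuple $(g,D,S_t,W_t)$ satisfies the assumptions of Lemma 6. The first two follow from Definition 4.1, because $(g,D,\mathcal C)$ is a function of the scenario and $W_{<t}$. The third holds because $g$ is optimal for $D$.

Let $I$ and $\kappa$ be the quantities of Lemma 6 for this conditional law. Since $g|_J$ is a function of $g$ and $W_{<t}$,
$$\mathbb EI=I(g;W_t\mid\mathcal C)\le I(g;W_t\mid W_{<t})\lesssim\ell/m .$$
Lemma 4 gives $\mathbb E\sqrt\kappa\le s^{-1/4}\le\alpha/n$. Also $\sqrt N\rho\lesssim\sqrt{\ell/m}$. Averaging the conclusion of Lemma 6 over $\mathcal C$ and using Jensen's inequality gives expected cost $O(\Delta)$. $\square$

### A.5 Proof of Lemma 3

**Concentration.** Every factor of $F$ has squared modulus at most $1+4\lambda^2$. Hence $|F|\le e^{2k\lambda_0^2}\le m^{1/28}$, and $F$ is $O(nm^{1/28})$-Lipschitz in $(p,\lambda)$.

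For fixed $(h,p,\lambda)$, Hoeffding's inequality for the real and imaginary parts gives

$$\mathbb P\big[|\bar F-\mathbb E\bar F|>\alpha/200\big]\le4\exp(-c'\alpha^2m^{13/14})$$

for a universal $c'>0$. The assumption $m\ge(n/\alpha)^7$ implies $\alpha^2m^{13/14}\ge s\,m^{1/14}/2$. We can therefore take a union bound over the at most $2^s$ hypotheses and a grid of $m^{O(1)}$ pairs $(p,\lambda)$. With probability at least $0.99$,

$$|\bar F-\mathbb E\bar F|\le\alpha/100\qquad\text{for all }h\in\mathcal L,\ p\in[0,1],\ \lambda\in[0,\lambda_0]. \tag{8}$$

**Identification.** Assume (8), and let $\chi(x)=1+\mathrm ix-x^2$. For $|x|\le1$, we have $|\chi(x)|^2=1-x^2+x^4\le1$. The samples of worker $i$ are IID, so its statistic has expectation $\chi\big(\lambda(\epsilon_{D_i}(h)-p)\big)^k$.

At most a $\beta$ fraction of $G_3$ is poisoned. Writing $q=\epsilon_D(h)$, we obtain

$$\mathbb E\bar F(p,\lambda)=(1-\beta)\,\chi\big(\lambda(q-p)\big)^k+\beta\zeta\qquad\text{for some }|\zeta|\le1 .$$

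Thus $p=q$ is feasible. Conversely, since $\chi(-x)=\overline{\chi(x)}$, every feasible $p$ satisfies

$$|\chi(x)^k-1|\le\frac{2\beta+\alpha/50}{1-\beta}\le3.3\,\alpha\le1.1\qquad\text{for all }0\le x\le\lambda_0|q-p|. \tag{9}$$

For $0\le x\le2/k$, Taylor expansion gives $\chi(x)^k=e^{\mathrm ikx}(1+O(kx^2))$. When $n_0$ is large, it follows that

$$|\chi(x)^k-1|\ge2\sin(kx/2)-O(kx^2)\ge0.8\,kx .$$

At $x=2/k$, this would contradict (9). Hence $\lambda_0|q-p|<2/k$. Taking $x=\lambda_0|q-p|$ in (9) now gives

$$|q-p|\le\frac{5\alpha}{k\lambda_0}\lesssim\frac\alpha{\sqrt{n\ln m}}+\frac\alpha n. \qquad\square$$
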